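\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\def\RR{{\mathbb R}}
\def\XX{{\mathbb X}}
\def\EE{{\mathbb E}}
\def\K{{\mathcal K}}
\def\B{{\mathcal B}}
\def\err{\mathop{\rm err}}
\def\ip#1#2{\langle #1,#2\rangle}

\begin{document}
\title{A phase transition in the learning curve of the hard-margin support vector machine with a smooth kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ points be drawn at random from the sphere ${\mathbb S}^d$, $d\ge2$, and labelled by the hemisphere in which they fall. Let $K$ be a dot product kernel of smoothness $\nu>1$, such as a Mat\'ern kernel or the kernel of random ReLU features. We determine the learning curve of the hard-margin support vector machine. With probability tending to one, and up to logarithmic factors, its test error and its margin are $n^{-\beta}$ and it has $n^{1-\beta}$ support vectors, where
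$$
\beta=\max\left\{\frac{d-1+2\nu}{3d-3+2\nu},\ 1-\frac{d(d-1)}{(d+1)(\nu+d-1)}\right\}.
$$
The first expression continues a formula predicted by Paccolat, Spigler, and Wyart for $\nu<1$. It is the true exponent if and only if $2\nu\le(d-1)(d-2)$. Beyond this threshold, the margin is limited by a single close pair of oppositely labelled points, and the classifier learns polynomially faster than that formula indicates. The proof rests on a local Bernstein inequality for kernel expansions, in which a sign condition replaces the usual separation of the centers.
\end{abstract}

\section{Introduction}
The test error of a learning algorithm is often observed to decay like a power $n^{-\beta}$ of the number of examples \cite{hestness}, and much effort has gone into computing $\beta$ from the algorithm and the task. For classification, a basic algorithm to understand is the hard-margin support vector machine. Given a kernel $K$ and examples $(x_i,y_i)$, $y_i=\pm1$, it returns the function $f_n$ of least norm in the reproducing kernel Hilbert space of $K$ such that $y_if_n(x_i)\ge1$ for all $i$. Gradient descent on the logistic loss converges in direction to the same function \cite{soudry}. Thus $f_n$ also describes an infinitely wide network whose output layer is trained without regularization.

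The classical theory bounds the expected error by a multiple of $\EE\|f_{n+1}\|_K^2/n$ \cite{vapnik}; see \cite{raginsky} for a recent deterministic treatment. When the two classes touch, the norm grows with $n$ and this bound may be vacuous. Faster rates are known for regularized kernel classifiers, for example \cite{steinwart, lai}. These are upper bounds or minimax statements, and they do not give the error of $f_n$ on a particular task.

Exponents for particular tasks have been proposed in statistical physics. Paccolat, Spigler, and Wyart \cite{psw} introduced the \emph{stripe model}, in which the label of a $d$--dimensional point depends on one coordinate and there is no gap between the classes. Its simplest instance is a halfspace. For a kernel with a cusp $|x-x'|^\xi$ on the diagonal, they argue that the support vectors fill a thin band around the interface, and arrive at
\begin{equation}\label{psw}
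\beta=\frac{d-1+\xi}{3d-3+\xi},\qquad 0<\xi<2.
\end{equation}
Their argument is heuristic and is supported by simulations. It is applied to wide neural networks in \cite{ppgtw}. For a Mat\'ern kernel of smoothness $\nu$, the parameter in \cite{psw} is $\xi=\min(2\nu,2)$, and the value $\xi=2$ is excluded there. This leaves open all kernels with $\nu\ge1$, among them the widely used Mat\'ern kernels with $\nu=3/2$ and $5/2$, and the kernel of random ReLU features. A different prediction is obtained if the kernel features are replaced by Gaussian variables with the same spectrum. For a teacher of finite norm, the replica computation in \cite{cui} then gives the exponent $(d+2\nu)/(3d+2\nu)$.

Our objective is to determine $\beta$ rigorously, for a halfspace on the sphere, for every $\nu>1$ and every $d\ge2$. The exponent does not saturate at $\xi=2$, and it always exceeds the Gaussian prediction. It is given by (\ref{psw}) with $\xi=2\nu$ as long as $2\nu\le(d-1)(d-2)$. For smoother kernels, and hence for all $\nu>1$ when $d=2$ or $3$, it obeys a different law, which to our knowledge has not been predicted.

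The second law has the following origin. Two points with opposite labels occasionally lie very close to each other along the interface. A smooth kernel pays so much to separate them that this one pair accounts for the order of $\|f_n\|_K$. The classifier responds by becoming steeper across the \emph{whole} interface, and this lowers its error. The difficulty is to show that the large oscillations of $f_n$ near close pairs do not spread. For this purpose we prove a local Bernstein inequality. The closest earlier inequality, due to Mhaskar \cite[Theorem~6.3]{mhaskar}, bounds the derivatives of a kernel expansion in terms of the minimal separation of all its centers. We have no useful lower bound on that separation. In our inequality, a center is harmless, however close it may be to the others, if its coefficient and the value of the expansion there have opposite signs.

Section~\ref{setupsect} describes the data, the kernels, and the classifier, and Section~\ref{mainsect} states the results. In Section~\ref{equatorsect} we introduce the operators that transfer the problem to the interface. Section~\ref{techsect} contains estimates for Sobolev functions and for the sample, including the construction of a separating function of small norm. The main results are proved in Section~\ref{proofsect}.

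\section{The set up}\label{setupsect}
\subsection{The data}
Let $d\ge2$, $D=d-1$, and let $\XX={\mathbb S}^d\subset\RR^{d+1}$, with geodesic distance $\rho$. We write its points as $(\sin t,z\cos t)$, $z\in{\mathbb S}^{D}$, $|t|\le\pi/2$, and abbreviate this to $x=(z,t)$. The equator $\Gamma=\{t=0\}$ is identified with ${\mathbb S}^D$. The closed balls $B(z,\ell)$, the norms $\|\cdot\|_p$, and the pairing $\ip{\cdot}{\cdot}$ refer to $\Gamma$ with its surface measure.

The label of $x=(z,t)$ is $y(x)=\mathop{\rm sgn}t$. The points $x_i=(z_i,t_i)$, $1\le i\le n$, are independent with law $\mu$, and $y_i=y(x_i)$. We assume that $\mu$ has a density lying between two positive constants. No symmetry of $\mu$ is required. The test error of $F:\XX\to\RR$ is
$$
\err(F):=\mu\{x: y(x)F(x)\le0\}.
$$

The letters $c,c_1,\ldots$ stand for positive constants that depend only on $d$, the kernel, and the bounds on the density. They may change from one occurrence to the next. We always take $n\ge c$. We write $a\sim b$ if $c_1b\le a\le c_2b$, and
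$$
a\preceq b\ \mbox{ if }\ a\le c(\log n)^{c_1}b,\qquad a\approx b\ \mbox{ if }\ a\preceq b\preceq a.
$$
A set $\Xi\subset\Gamma$ is \emph{$\ell$--separated} if its points are at distance at least $\ell$ from each other. For such a set and a fixed $a>0$, summation over dyadic annuli (cf. \cite[Proposition~5.1(a), Lemma~5.3]{mhaskar}) gives
\begin{equation}\label{sepsum}
\ell^D\sum_{z'\in\Xi}(\ell+\rho(z,z'))^{-D-a}\le c\ell^{-a},\qquad z\in\Gamma.
\end{equation}

\subsection{The kernel}
We fix $\nu>1$ and put
$$
s=\nu+d/2,\qquad m=s-1/2=\nu+D/2.
$$
The $L^2$ Sobolev spaces are denoted by $H^a$. Restriction to $\Gamma$ maps $H^s(\XX)$ boundedly onto $H^m(\Gamma)$. Both spaces are embedded in $C^{1,\eta}$, where $\eta=\min(\nu-1,1)/2$.

\begin{definition}\label{kerndef}
A kernel $K(x,x')=\kappa(x\cdot x')$ on $\XX$ has smoothness $\nu$ if the following conditions hold.\\
{\rm (a)} Its integral operator $\K$ is a classical pseudo--differential operator of order $-2s$ with positive principal symbol, and all eigenvalues of $\K$ are positive.\\
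{\rm (b)} $\kappa'$ is continuous and positive on $[-1,1]$.
\end{definition}

By (a), $\K:H^{-s}(\XX)\to H^s(\XX)$ is an isomorphism. The reproducing kernel Hilbert space of $K$ is $H^s(\XX)$, and its norm $\|\cdot\|_K$ is equivalent to the Sobolev norm. We have two examples in mind.

The \emph{Mat\'ern kernel} with any fixed bandwidth $\sigma$ is $M_\nu(|x-x'|/\sigma)$, where $M_\nu(u)$ is $u^\nu$ times the modified Bessel function of the second kind of order $\nu$. On $\RR^{d+1}$ its symbol is $c(\sigma^{-2}+|\omega|^2)^{-s-1/2}$, so it is strictly positive definite on measures. Restricting a kernel to a hypersurface integrates the symbol in the normal direction, as in the proof of Lemma~\ref{extlemma} below. This gives (a). Condition (b) follows from $M_\nu'(u)=-uM_{\nu-1}(u)$.

For an integer $j\ge1$, the kernel of \emph{random ReLU$^j$ features} is $\EE[(w\cdot x+b)_+^j(w\cdot x'+b)_+^j]$, with $(w,b)$ standard Gaussian. It is a multiple of $J_j((1+x\cdot x')/2)$, where $J_0(u)=(\pi-\arccos u)/(2\pi)$ and $J_j'=j^2J_{j-1}$ \cite{cho}. This gives (b). It also shows that $K$ is a smooth function plus $|x-x'|^{2j+1}$ times a smooth function that does not vanish on the diagonal. The Taylor coefficients of $J_j$ are nonnegative and infinitely many are positive, so all those of $\kappa$ are positive. Hence (a) holds with $\nu=j+1/2$.

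\subsection{The classifier}
The hard-margin support vector machine, without offset, is
$$
f_n:=\mathop{\rm argmin}\{\|F\|_K: y_iF(x_i)\ge1,\ 1\le i\le n\},
$$
and its \emph{margin} is $1/\|f_n\|_K$. Almost surely $f_n$ exists and has a unique representation
\begin{equation}\label{kkt}
f_n=\sum_{i=1}^n\alpha_iy_iK(\cdot,x_i),\qquad \alpha_i\ge0,\qquad \alpha_i(y_if_n(x_i)-1)=0.
\end{equation}
The $x_i$ with $\alpha_i>0$ are the \emph{support vectors}.

\section{Main results}\label{mainsect}
From now on, $K$ is a fixed kernel of smoothness $\nu>1$. Let
$$
\beta_1=\frac{d-1+2\nu}{3d-3+2\nu},\qquad \beta_2=1-\frac{d(d-1)}{(d+1)(\nu+d-1)},\qquad\beta=\max(\beta_1,\beta_2).
$$
We have $\beta_2>\beta_1$ if and only if $2\nu>(d-1)(d-2)$.

\begin{theorem}\label{maintheo}
With probability at least $1-c/\log n$,
$$
\err(f_n)\approx n^{-\beta},\qquad \|f_n\|_K^{-1}\approx n^{-\beta},\qquad |\{i:\alpha_i>0\}|\approx n^{1-\beta}.
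$$
\end{theorem}

We note that $\beta_1=m/(m+D)$. This is the minimax exponent for recovering a $D$--dimensional boundary of smoothness $m$ from noiseless random examples \cite{korostelev}, and $m$ is the smoothness that the norm of $K$ controls along $\Gamma$. In the second phase, the classifier therefore learns the halfspace faster than it is possible to learn a general boundary of that smoothness. The case $\nu=3/2$ reads as follows.

\begin{cor}
For the kernel of random ReLU features, Theorem~\ref{maintheo} holds with $\beta=11/15$ if $d=2$, with $\beta=4/7$ if $d=3$, and with $\beta=(d+2)/(3d)$ if $d\ge4$.
\end{cor}

Theorem~\ref{maintheo} comes from a description of the shape of $f_n$. Its slope across the equator is of one and the same order everywhere, and on the equator it is of order one on average.

\begin{theorem}\label{shapetheo}
Let $g$ be the restriction of $f_n$ to $\Gamma$, and $S=\sum_i\alpha_i|t_i|$. There are constants $c_-,c_+$ such that, with probability at least $1-c/\log n$, we have $S\approx n^\beta$, $\|g\|_1\approx1$, and
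\begin{equation}\label{shape}
c_-S|t|\le y(x)\,(f_n(x)-g(z))\le c_+S|t|,\qquad x=(z,t)\in\XX.
\end{equation}
\end{theorem}

Our last result is the local Bernstein inequality. It is deterministic and holds for arbitrary kernel expansions.

\begin{theorem}\label{berntheo}
Let $F=\sum_ia_iK(\cdot,x_i)$ be a finite sum with arbitrary centers $x_i=(z_i,t_i)$, $|t_i|\le1$, and let $g$ be its restriction to $\Gamma$. For $z_0\in\Gamma$ and $0<\ell\le1/10$, put
\begin{equation}\label{Mdef}
M(z_0,\ell):=\ell^{2m}\int_\Gamma\frac{|g(z)|\,dz}{(\ell+\rho(z,z_0))^{D+2m}}+\ell^{2m}\sum_i\frac{|a_it_i|}{(\ell+\rho(z_i,z_0))^{D+1}}.
\end{equation}
If $b\in\RR$, and $a_i(g(z_i)-b)\le0$ whenever $z_i\in B(z_0,4\ell)$, then
\begin{equation}\label{bern}
\ell\sup_{B(z_0,2\ell)}|\nabla g|\le c\,(M(z_0,\ell)+|b|).
\end{equation}
\end{theorem}

We do not determine the powers of $\log n$ in Theorem~\ref{maintheo}, nor the expected error, and we do not treat $\nu\le1$. The proof of (\ref{shape}) uses the reflection in $\Gamma$, so we make no claim for other interfaces. The model in \cite{psw} has data in $\RR^d$ and a classifier with an offset. We work on the sphere, where the interface has no edge.

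\section{Passage to the equator}\label{equatorsect}
Let $\Psi^a$ be the class of pseudo--differential operators with symbols in $S^a_{1,0}$. We use the following standard facts in dimension $D$ (\cite[Section~18.1]{hormander}, \cite[Chapter~VI]{stein}). Orders add under composition, and the commutator with a smooth function lowers the order by one. An operator in $\Psi^a$ maps $H^b$ to $H^{b-a}$. If it is elliptic and invertible, its inverse is in $\Psi^{-a}$. If $a\ge0$, the derivatives of order $k\ge0$ of its kernel are at most $c\rho^{-D-a-k}$ off the diagonal. Each of these bounds involves only finitely many seminorms of the symbols.

For $|t|\le1$, let
$$
T_tv(z):=\int_\Gamma K((z,t),(z',0))v(z')dz'.
$$

\begin{lemma}\label{extlemma}
The operator $T_0$ has an inverse $A\in\Psi^{2m}(\Gamma)$, and the operators $(\partial_tT_t)A$, $|t|\le1$, are bounded in $\Psi^1(\Gamma)$. The formula $Ev(x):=\ip{Av}{K(x,\cdot)}$ defines a bounded operator $E:H^a(\Gamma)\to H^{a+1/2}(\XX)$ for each $a\le m$. For $v\in H^m(\Gamma)$, the function $Ev$ is even in $t$, equals $v$ on $\Gamma$, and
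\begin{equation}\label{green}
\ip{F}{Ev}_K=\ip{F|_\Gamma}{Av}\quad(F\in H^s(\XX)),\qquad \ip{Av}{v}\sim\|v\|_{H^m}^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $p(z,t;\zeta,\omega)$ be the symbol of $\K$ in the product of a chart of $\Gamma$ with an interval of $t$. Up to a smooth kernel, $T_t$ has the symbol
$$
\frac1{2\pi}\int_\RR e^{it\omega}p(z,t;\zeta,\omega)d\omega.
$$
Since $2s>2$, we may differentiate under the integral, once in $t$ and any number of times in $z,\zeta$. This shows that $T_t$ is bounded in $\Psi^{-2m}$ and $\partial_tT_t$ in $\Psi^{1-2m}$. The principal symbol of $T_0$ is positive, so $T_0$ is elliptic.

Let $\gamma^*:H^{-b}(\Gamma)\to H^{-b-1/2}(\XX)$, $b>0$, be the adjoint of the restriction map. It is injective, and $\ip{T_0v}{v}=\|\K\gamma^*v\|_K^2$. Hence the self-adjoint elliptic operator $T_0$ is injective, and therefore invertible. We have $E=\K\gamma^*A$, which gives the mapping property and the first part of (\ref{green}). Also, $Ev(\cdot,t)=T_tAv$, and $K((z,t),(z',0))$ is even in $t$. Finally, $\ip{Av}{v}=\|Ev\|_K^2\sim\|v\|^2_{H^m}$ by the trace theorem and the boundedness of $E$.
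\end{proof}

We also need these operators at a small scale. Given $z_0\in\Gamma$ and $0<\ell\le1/10$, we use the coordinates $u\mapsto\exp_{z_0}(\ell u)$, $u\in\RR^D$, $|u|<8$. For functions supported in this chart, $\|\cdot\|_{(a)}$ is the $H^a(\RR^D)$ norm and $(\cdot,\cdot)$ is the $L^2(\RR^D)$ pairing in the variable $u$.

\begin{lemma}\label{scalelemma}
{\rm (a)} There are operators $A_\ell$, bounded in $\Psi^{2m}(\RR^D)$ uniformly in $z_0$ and $\ell$, such that for $v,v_1\in H^m$ supported in $|u|\le6$,
$$
\ell^{2\nu}\ip{Av}{v_1}=(A_\ell v,v_1),\qquad (A_\ell v,v)\ge c\|v\|_{(m)}^2.
$$
{\rm (b)} If $v\in H^m$ is supported in $|u|\le4$, then for $z\in\Gamma$ and $|t|\le1$,
$$
|Ev(z,t)-v(z)|\le\frac{c|t|\ell^D\|v\|_{(m)}}{(\ell+\rho(z,z_0))^{D+1}}.
$$
\end{lemma}
\begin{proof}
Let $P\in\Psi^a(\Gamma)$, $a\ge0$, have the symbol $p$ in normal coordinates at $z_0$. In the variable $u$, the symbol of $\ell^aP$ is $\ell^ap(\ell u,\zeta/\ell)$. For $|\zeta|\ge1$ it satisfies the estimates of $S^a_{1,0}$ uniformly in $\ell$. For $|\zeta|\le2$ it is uniformly bounded together with its derivatives in $u$, and so this range contributes a uniformly smooth kernel. Thus $\ell^aP$, with its kernel cut off smoothly to $|u|,|u'|<7$, is bounded in $\Psi^a(\RR^D)$.

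We apply this to $P=A$. The surface measure is $\ell^Ddu$ times a uniformly smooth factor, and $2\nu+D=2m$. This gives $A_\ell$. By (\ref{green}) and scaling, $(A_\ell v,v)$ dominates the square of the homogeneous $H^m$ norm of $v$ in the variable $u$. On functions supported in a fixed ball, that norm is equivalent to $\|v\|_{(m)}$. This proves (a).

For (b), it is enough to bound $Pv(z)$ for $P=(\partial_tT_t)A$. If $\rho(z,z_0)\le5\ell$, the first paragraph and the embedding $H^{m-1}(\RR^D)\subset L^\infty$ give $\ell|Pv(z)|\le c\|v\|_{(m)}$. Otherwise, we use the bound $c\rho^{-D-1}$ on the kernel of $P$, together with $\|v\|_1\le c\ell^D\|v\|_{(m)}$.
\end{proof}

\section{Technical preparation}\label{techsect}
The following scales will be used throughout. Let
$$
\theta_1=\frac mD=\frac\nu D+\frac12,\qquad\theta_2=\frac\nu D+\frac{\nu+D}{D(D+1)},\qquad\theta=\max(\theta_1,\theta_2),
$$
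so that $\beta_j=\theta_j/(1+\theta_j)$. We put
\begin{equation}\label{scales}
\Delta=n^{-\beta},\qquad N=n\Delta,\qquad r=N^{-1/D},\qquad L=n^{-1/(\nu+D)}.
\end{equation}
The band $|t|\le\Delta$ contains about $N$ sample points, with typical spacing $r$. We have $\Delta^{-1}=N^\theta$ and $n=N^{1+\theta}$. Since $1+\theta_2=(\nu+D)(D+2)/(D(D+1))$, and $\theta\le(2m-1)/D$ because $\nu>1$, a direct calculation gives
\begin{equation}\label{scalerel}
L\le r,\qquad r^{2m-1}\le\Delta,\qquad\mbox{and}\qquad L^{\nu-1}/\Delta=N^{2/D}\ \mbox{ if }\theta=\theta_2.
\end{equation}

\subsection{Sobolev functions on the equator}
The next lemma is a form of the sampling inequalities of \cite{nww, wendlandrieger}. We include the short proof.

\begin{lemma}\label{samplinglemma}
Let $v\in H^m(\Gamma)$ and $0<\ell\le c$.\\
{\rm (a)} If every ball of radius $\ell$ contains a point where $|v|\le a$, then
$$
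\|v\|_\infty+\ell\|\nabla v\|_\infty\le c(a+\ell^\nu\|v\|_{H^m}).
$$
{\rm (b)} If every ball of radius $\ell$ contains a point where $v\ge1/2$ and a point where $v\le-1/2$, then $\|v\|_{H^m}\ge c\ell^{-m}$.
\end{lemma}
\begin{proof}
Splitting $v$ smoothly at a frequency $\Lambda\ge1$ gives
$$
\|\nabla v\|_\infty\le c_1(\Lambda\|v\|_\infty+\Lambda^{1-\nu}\|v\|_{H^m}).
$$
We take $\Lambda=1/(2c_1\ell)$ and use $\|v\|_\infty\le a+\ell\|\nabla v\|_\infty$ to obtain (a).

For (b), let $\Xi$ be a maximal $\ell$--separated set and $Y^2=\ell^D\sum_{z\in\Xi}\sup_{B(z,\ell)}v^2$. Then $Y\ge c(1+\|v\|_2)$. Each ball contains a zero of $v$, so on it $\sup|v|\le2\ell\sup|\nabla v|$. We apply the scaled Sobolev inequality to $\nabla v$ on each ball and sum, using the bounded overlap of the balls. For every $\epsilon>0$, this and interpolation give
$$
Y\le c(\ell\|v\|_{H^1}+\ell^m\|v\|_{H^m})\le\epsilon\|v\|_2+c(\epsilon)\ell^m\|v\|_{H^m}.
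$$
A small $\epsilon$ yields (b).
\end{proof}

\subsection{The sample}
\begin{lemma}\label{boxlemma}
The following statements hold with probability at least $1-c/n$.\\
{\rm (a)} For all $z\in\Gamma$ and $\ell,h\in(0,1]$, at most $c(nh\ell^D+\log^2n)$ sample points satisfy $z_i\in B(z,\ell)$, $|t_i|\le h$. If $nh\ell^D\ge\log^2n$, both labels occur among these points.\\
{\rm (b)} For every power of two $\tau\in[\Delta,1]$, there are $i,j$ with $y_i\ne y_j$, $|t_i|,|t_j|\le\tau$, and $\rho(z_i,z_j)^D\le(n\tau)^{-2}\log^4n$.
\end{lemma}
\begin{proof}
The products of a ball in $\Gamma$ with an interval of $t$ form a class of finite VC dimension. By the relative deviation inequalities of Vapnik and Chervonenkis \cite[Section~5.1]{bbl}, with probability at least $1-1/n$, every set $C$ in this class contains between $n\mu(C)/2-c\log n$ and $2n\mu(C)+c\log n$ sample points. This gives (a). The same argument gives (a) for the first half of the sample.

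For (b), we condition on a first half with this property, and let $\ell^D=(n\tau)^{-1}\log^2n$. Applying (a) at the points of a maximal $4\ell$--separated set, we find at least $c\ell^{-D}$ points of the first half with $0<t_i\le\tau$ whose $z_i$ are $2\ell$--separated. The sets $B(z_i,\ell^2)\times[-\tau,0)$ are disjoint, and their union has measure at least $c\ell^D\tau=c(\log^2n)/n$. The second half misses this union with probability at most $\exp(-c\log^2n)$. There are at most $c\log n$ values of $\tau$.
\end{proof}

We now construct a function that separates the sample. A steep linear function takes care of the points outside the band $|t|\le\Delta$, and each point in the band receives a correction. A correction has to vanish only at those neighbors where it is too large for the linear function to absorb. Making it vanish at every neighbor would lead to a larger exponent.

\begin{prop}\label{normprop}
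With probability at least $1-c/\log n$, we have $\|f_n\|_K\preceq\Delta^{-1}$.
\end{prop}
\begin{proof}
Let $I=\{i:|t_i|\le\Delta\}$, $p_0=D(D+1)$, and $k=D^2+1$. For each $i\in I$ we form a list of at most $k$ other sample points, and a radius $\sigma_i$.

Suppose that $j\ge0$ points have been listed, at distances $\delta_1,\ldots,\delta_j$ from $x_i$. Put
$$
P_j(\delta)=\prod_{l=1}^j\max(1,\delta/\delta_l),\qquad V_j(\delta)=P_j(\delta)(\delta/r)^D.
$$
Call a point $x=(z,t)$ at distance $\delta>0$ from $x_i$ \emph{admissible} if $V_j(\delta)<1$ and $|t|\le\Delta P_j(\delta)$. If no unlisted sample point is admissible, we stop and define $\sigma_i$ by $V_j(\sigma_i)=1$. Otherwise, we append the nearest such point. If the list reaches length $k$, we stop and put $\sigma_i=\delta_k$.

Since $P_j=P_{j-1}$ on $[0,\delta_j]$, the distances $\delta_l$ are nondecreasing and do not exceed $\sigma_i$. From now on, $j$ is the final length of the list. We have $\sigma_i\le r$ and $P_j(\sigma_i)\le(r/\sigma_i)^D$. Moreover,
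\begin{equation}\label{unlisted}
|t|>\Delta P_j(\delta)\quad\mbox{for every unlisted sample point at a distance }\delta\in(0,\sigma_i).
\end{equation}

\emph{The corrections.} Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in $[0,1/2)$. In normal coordinates $u\in\RR^d$ at $x_i$, with the listed points at $u_1,\ldots,u_j$, define
$$
\phi_i(u)=\psi(|u|/\sigma_i)\prod_{l=1}^j\left(1-\frac{u\cdot u_l}{|u_l|^2}\right).
$$
Then $\phi_i(x_i)=1$, $\phi_i$ vanishes at the listed points, and $|\phi_i(u)|\le2^kP_j(|u|)$. By (\ref{unlisted}), $|\phi_i(x_l)|\le2^k|t_l|/\Delta$ for all $l\ne i$.

No point lies in more than $k+1$ of the supports. Indeed, among the supports that contain it, take one with the largest radius $\sigma_i$. The other centers are at distance less than $\sigma_i$ from $x_i$ and lie in the band. By (\ref{unlisted}), they are all on the list of $x_i$. It follows that for a large enough constant $c_1$, the function
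$$
F=c_1\Delta^{-1}\sin t+\sum_{i\in I}y_i\phi_i
$$
satisfies $y_lF(x_l)\ge|t_l|/\Delta+{\bf 1}_{l\in I}\ge1$ for every $l$.

The derivatives of order $a$ of $\phi_i$ are at most $c(r/\sigma_i)^D\sigma_i^{-a}$. By the bounded overlap, for integers $a\ge0$ and all numbers $b_i$,
$$
\Big\|\sum_{i\in I}b_i\phi_i\Big\|^2_{H^a(\XX)}\le c\sum_{i\in I}|b_i|^2(r/\sigma_i)^{2D}\sigma_i^{d-2a}.
$$
Interpolation between weighted $\ell^2$ spaces \cite[Chapter~5]{bergh} extends this to $a=s$. With $p=2(\nu+D)$, we conclude that
\begin{equation}\label{normsum}
\|f_n\|_K^2\le\|F\|_K^2\le c\Delta^{-2}+cN^{2\nu/D}\sum_{i\in I}(r/\sigma_i)^p.
\end{equation}

\emph{The radii.} Let $v_l=V_{l-1}(\delta_l)\in(0,1)$. Then $\delta_1/r=v_1^{1/D}$, and $V_l(\delta)=v_l(\delta/\delta_l)^{D+l}$ for $\delta\ge\delta_l$. Hence, if $j<k$,
$$
\frac{\sigma_i}r=\prod_{l=1}^jv_l^{\frac1{D+l-1}-\frac1{D+l}}.
$$
If $j=k$, the same formula holds with the last exponent replaced by $1/(D+k-1)=1/p_0$. All the exponents are at most $1/p_0$, so $r/\sigma_i\le\prod_{l\le j}v_l^{-1/p_0}$.

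Fix $x_i$ and the first $l-1$ listed points. Given $\lambda\in(0,1]$, let $V_{l-1}(\delta)=\lambda$. An admissible point with $v_l\le\lambda$ lies within distance $\delta$ of $x_i$ and has $|t|\le\Delta P_{l-1}(\delta)$. The $\mu$--measure of the set of such points is at most
$$
c\Delta P_{l-1}(\delta)\delta^D=c\Delta r^D\lambda=c\lambda/n.
$$
Let $q=p_0-1/\log n$. The integral of $v_l^{-q/p_0}$ over the admissible points, with respect to $n\mu$, is then at most $c/(1-q/p_0)\le c\log n$. We sum over all ordered $j$--tuples of sample points that are successively admissible, and integrate out the last point first. This gives
$$
\EE[(r/\sigma_i)^q\mid x_i]\le\sum_{j=0}^k(c\log n)^j.
$$
Since $\EE|I|\le cN$, Markov's inequality shows that $\sum_{i\in I}(r/\sigma_i)^q\preceq N$ with probability at least $1-c/\log n$. If $p\le q$, the sum in (\ref{normsum}) is then $\preceq N$. If $p>q$, it is $\preceq N^{p/q}\le cN^{p/p_0}$. As $2\nu/D+\max(1,p/p_0)=2\theta$, the proof is complete.
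\end{proof}

\section{Proofs of the main results}\label{proofsect}
We begin with Theorem~\ref{berntheo}. The argument is a Caccioppoli estimate with a tail term, of the kind used for nonlocal equations in \cite{dkp}, followed by a standard iteration \cite{giaquinta}.

\begin{proof}[Proof of Theorem~\ref{berntheo}]
We use the coordinates $u$ of Lemma~\ref{scalelemma}. Let $M'=M(z_0,\ell)+|b|$. Let $\chi$ be a smooth cutoff, equal to $1$ for $|u|\le5$ and supported in $|u|\le6$, and put $U=\chi\,(g-b)$. Then $\int|U|du\le cM'$.

Let $w$ be smooth and supported in $|u|\le4$, and let $v=w^2U$. By hypothesis, $a_iv(z_i)\le0$ for every $i$. Therefore (\ref{green}) and Lemma~\ref{scalelemma}(b) give
$$
\ell^{2\nu}\ip{Ag}{v}=\ell^{2\nu}\sum_ia_iEv(x_i)\le\ell^{2\nu}\sum_i|a_i||Ev(x_i)-v(z_i)|\le cM'\|v\|_{(m)}.
$$
Now $g-U=b+(1-\chi)(g-b)$. The function $A1$ is bounded, and the kernel of $A$ is at most $c\rho^{-D-2m}$ off the diagonal. Hence $\ell^{2\nu}|\ip{A(g-U)}{v}|\le cM'\|v\|_{(m)}$, and so
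\begin{equation}\label{subsol}
(A_\ell U,w^2U)\le cM'\|w^2U\|_{(m)}.
\end{equation}

For $j\ge0$, choose $w_j$ with values in $[0,1]$, equal to $1$ for $|u|\le4-2^{1-j}$ and to $0$ for $|u|\ge4-3\cdot2^{-j-1}$, whose derivatives of each order $a$ are $O(2^{ja})$. Let $e_j=\|w_jU\|_{(m)}$. We have
\begin{align*}
ce_j^2\le(A_\ell w_jU,w_jU)&=(A_\ell U,w_j^2U)+([A_\ell,w_j]w_{j+1}U,w_jU)\\
&\qquad-(w_jA_\ell(1-w_{j+1})U,w_jU).
\end{align*}
The first term is estimated by (\ref{subsol}). The commutator in the second term maps $H^{m-1}$ to $H^{-m}$. The operator in the third term has a smooth kernel, because the supports of $w_j$ and $1-w_{j+1}$ are at distance at least $2^{-j-1}$. All the resulting constants grow at most like a fixed power of $2^j$. Thus, for some fixed $k$,
$$
e_j\le c2^{kj}\left(M'+\|w_{j+1}U\|_{(m-1)}\right).
$$
For $0<\delta\le1$, splitting the Fourier transform at $|\zeta|=1/\delta$ gives
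$$
\|w_{j+1}U\|_{(m-1)}\le\delta e_{j+1}+c\delta^{1-m-D/2}M'.
$$
We take for $\delta$ a small multiple of $\epsilon2^{-kj}$. Then there is a $k'$, independent of $\epsilon\in(0,1)$, such that
$$
e_j\le\epsilon e_{j+1}+c(\epsilon)2^{k'j}M',\qquad e_j\le c2^{k'j}\|U\|_{(m)}<\infty.
$$
With $\epsilon=2^{-k'-1}$, iteration yields $e_0\le cM'$. Since $w_0U=g-b$ for $|u|\le2$, and $H^m(\RR^D)\subset C^1$, this proves (\ref{bern}).
\end{proof}

For the rest of the paper, we assume that the events in Lemma~\ref{boxlemma} and Proposition~\ref{normprop} occur. We write $f=f_n$ and $R=\|f\|_K$, and let $g$, $S$ be as in Theorem~\ref{shapetheo}. Thus $\|g\|_{H^m}\le cR\preceq\Delta^{-1}$.

Let $f_{\rm o}$ and $f_{\rm e}$ be the odd and even parts of $f$ with respect to $t$. They are orthogonal, since the reflection $t\mapsto-t$ preserves $K$. We have $x\cdot x_i=(z\cdot z_i)\cos t\cos t_i+\sin t\sin t_i$. By (\ref{kkt}) and the mean value theorem,
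$$
f_{\rm o}(z,t)=\sin t\sum_i\alpha_i|\sin t_i|\,\kappa'(\xi_i)
$$
with some $\xi_i\in[-1,1]$. Definition~\ref{kerndef}(b) therefore gives
\begin{equation}\label{odd}
y(x)f_{\rm o}(x)\sim S|t|,\qquad x=(z,t)\in\XX.
\end{equation}
In particular, $S\le c\sup_\XX|\nabla f|\le cR$.

\begin{lemma}\label{slopelemma}
We have $S\approx R\approx\Delta^{-1}$, and
\begin{equation}\label{supbd}
\|g\|_\infty+L\|\nabla g\|_\infty\preceq L^\nu/\Delta.
\end{equation}
\end{lemma}
\begin{proof}
Let $h=L^\nu\log^2n$, so that $nhL^D=\log^2n$. We use Lemma~\ref{boxlemma}(a), the constraints $y_if(x_i)\ge1$, and the bound $|\nabla f|\le cR$. They show that each ball of radius $L$ contains a point where $g\ge-cRh$ and a point where $g\le cRh$. Hence it contains a point where $|g|\le cRh$. Lemma~\ref{samplinglemma}(a) now gives (\ref{supbd}).

Let $\tau\le1$ be the largest power of two such that $|f(z,t)-g(z)|\le1/2$ for all $z$ and all $|t|\le\tau$. Then
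$$
y_ig(z_i)\ge1/2\qquad\mbox{whenever }|t_i|\le\tau.
$$
We claim that $\tau\preceq\Delta$, and may assume that $\tau\ge\Delta$. If $\theta=\theta_1$, we apply Lemma~\ref{boxlemma}(a) and Lemma~\ref{samplinglemma}(b) with $\ell^D=(n\tau)^{-1}\log^2n$, and obtain
$$
(n\tau)^{m/D}\preceq\|g\|_{H^m}\preceq\Delta^{-1}=(n\Delta)^{m/D}.
$$
If $\theta=\theta_2$, we use the pair in Lemma~\ref{boxlemma}(b), for which $|g(z_i)-g(z_j)|\ge1$. By (\ref{supbd}) and (\ref{scalerel}),
$$
(n\tau)^{2/D}\preceq\|\nabla g\|_\infty\preceq L^{\nu-1}/\Delta=(n\Delta)^{2/D}.
$$
The claim follows in both cases.

The function $f_{\rm e}$ is even and has $C^{1,\eta}$ norm at most $cR$. Hence $|f_{\rm e}(z,t)-g(z)|\le cR|t|^{1+\eta}$. By (\ref{odd}) and the maximality of $\tau$,
$$
1/2\le c(S\tau+R\tau^{1+\eta}).
$$
Since $R\tau^{1+\eta}\preceq\Delta^\eta$ tends to $0$, we get $\Delta^{-1}\preceq\tau^{-1}\le cS\le c_1R\preceq\Delta^{-1}$.
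\end{proof}

\begin{lemma}\label{shapelemma}
The estimates {\rm(\ref{shape})} hold. All support vectors satisfy $|t_i|\le1$, and
\begin{equation}\label{errl1}
\err(f)\sim\|g\|_1/S.
\end{equation}
\end{lemma}
\begin{proof}
Write $f=f_{\rm o}+Eg+f_0$. The function $f_0$ is even and vanishes on $\Gamma$. By (\ref{green}), the three terms are mutually orthogonal.

Fix $a$ with $1+D/2<a<m$. Lemma~\ref{extlemma}, the Sobolev embedding, and (\ref{supbd}) give
$$
\|Eg\|_{C^1(\XX)}\le c\|g\|_{H^a}\le c\|g\|_2^{1-a/m}\|g\|_{H^m}^{a/m}\preceq L^{\nu(1-a/m)}S.
$$
Hence there is a fixed $\epsilon>0$ such that
\begin{equation}\label{extsmall}
1+\|Eg\|_{C^1(\XX)}\le n^{-2\epsilon}S.
\end{equation}
If $x_i$ is a support vector with $|t_i|\ge n^{-\epsilon}$, then (\ref{odd}) and (\ref{extsmall}) show that
$$
y_if_0(x_i)=1-y_if_{\rm o}(x_i)-y_iEg(x_i)\le0.
$$
At the other support vectors we use $|f_0(z,t)|\le c\|f_0\|_K|t|^{1+\eta}$. Thus
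$$
\|f_0\|_K^2=\ip{f}{f_0}_K=\sum_i\alpha_iy_if_0(x_i)\le cn^{-\epsilon\eta}S\|f_0\|_K.
$$
It follows that the gradient of $f_{\rm e}=Eg+f_0$ is at most $cn^{-\epsilon\eta}S$ on $\XX$. So $|f_{\rm e}(z,t)-g(z)|\le cn^{-\epsilon\eta}S|t|$, and (\ref{odd}) implies (\ref{shape}).

By (\ref{shape}), a support vector satisfies
\begin{equation}\label{svheight}
c_-S|t_i|\le1-y_ig(z_i).
\end{equation}
The right side is at most $n^{-2\epsilon}S$ by (\ref{extsmall}), so $|t_i|\le1$. Again by (\ref{shape}), a misclassified point $(z,t)$ satisfies $c_-S|t|\le|g(z)|$. Conversely, $(z,t)$ is misclassified if $tg(z)<0$ and $c_+S|t|\le|g(z)|$. Since $\|g\|_\infty/S\to0$, integration in $t$ and $z$ gives (\ref{errl1}).
\end{proof}

It remains to estimate $\|g\|_1$. We apply Theorem~\ref{berntheo} to the expansion of $f$ over its support vectors, with $a_i=\alpha_iy_i$. If $\ell\le r$ and $\Xi$ is $\ell$--separated, then (\ref{sepsum}) gives
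\begin{equation}\label{Msum}
\ell^D\sum_{z\in\Xi}M(z,\ell)\le c(\|g\|_1+Sr^{2m-1}).
\end{equation}
Here $Sr^{2m-1}\preceq1$, by (\ref{scalerel}) and Lemma~\ref{slopelemma}.

\begin{lemma}\label{upperlemma}
There is a covering $\B$ of $\Gamma$ by balls $B$, of radii $\ell_B\le r$, such that
$$
|\B|\preceq N,\qquad Y:=\sum_{B\in\B}\ell_B^D\sup_B|g|\preceq1.
$$
In particular, $\|g\|_1\preceq1$.
\end{lemma}
\begin{proof}
Let $Z=\{z_i:c_-S|t_i|\le1\}$. By Lemma~\ref{boxlemma}(a), $|Z|\preceq N$. By (\ref{svheight}), $a_ig(z_i)\le0$ whenever $z_i\notin Z$. Call a ball $B(z_0,\ell)$ \emph{free} if $\rho(z_0,Z)>4\ell$. Theorem~\ref{berntheo} applies to every free ball, with $b=0$.

Consider the radii $\ell=2^{-j}r\ge L$, $j\ge0$. There are at most $c\log n$ of them, and the smallest one, $\ell_*$, is less than $2L$. For each radius, fix a maximal $\ell$--separated set $\Xi_\ell$. Let $\B$ consist of the balls $B(z_0,\ell)$, $z_0\in\Xi_\ell$, that satisfy both of the following conditions:
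\begin{itemize}
\item[(i)] $\ell=r$ or $\rho(z_0,Z)\le11\ell$;
\item[(ii)] $\ell=\ell_*$ or the ball is free.
\end{itemize}
By (i), $|\B|\le c(N+|Z|\log n)\preceq N$. To see that $\B$ covers a given $z$, take the largest radius $\ell$ with $\rho(z,Z)>5\ell$, or $\ell=\ell_*$ if there is none. A point $z_0\in\Xi_\ell$ within $\ell$ of $z$ then satisfies (i) and (ii). Hence $\|g\|_1\le cY$.

For a ball of radius $\ell_*$, (\ref{supbd}) gives $\ell_*^D\sup_B|g|\preceq L^{D+\nu}/\Delta=1/N$.

Next, let $B=B(z_0,\ell)$ be free. Put $\epsilon=(\log n)^{-2}$ and $h=n^{-1}(\epsilon\ell)^{-D}\log^2n$. Since $\ell\ge L$, we have $h\le1$. For $z\in B$, Lemma~\ref{boxlemma}(a) and (\ref{shape}) show that $B(z,\epsilon\ell)$ contains a point where $g\ge-c_+Sh$ and a point where $g\le c_+Sh$. Together with (\ref{bern}), this gives
$$
|g(z)|\le c_+Sh+\epsilon\ell\sup_{B(z_0,2\ell)}|\nabla g|\le c_+Sh+c\epsilon M(z_0,\ell).
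$$
Here $\ell^DSh\preceq S/n\preceq1/N$. We sum over $\B$ and use (\ref{Msum}) once for each radius, to obtain
$$
Y\le c(\log n)^{c_1}+c\epsilon(\log n)\|g\|_1\le c(\log n)^{c_1}+c_2Y/\log n.
$$
For large $n$, the last term can be absorbed on the left.
\end{proof}

\begin{lemma}\label{lowerlemma}
Outside a further event of probability at most $c/\log n$, we have $1\preceq\|g\|_1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{slopelemma}, there is a constant $c_1\ge1$ such that $\lambda^{-1}\le S\Delta\le\lambda$, where $\lambda=(\log n)^{c_1}$. Define $\ell\le r$ by $\ell^D=1/(N\lambda^3)$. Call $x_j$ \emph{isolated} if $|t_j|\le\Delta/\lambda^2$ and no other sample point satisfies $|t_i|\le\Delta\lambda^2$ and $\rho(z_i,z_j)\le4\ell$.

With probability at least $1-1/n$, at least $cN/\lambda^2$ points have $|t_j|\le\Delta/\lambda^2$. The expected number of these that are not isolated is at most $c(N/\lambda^2)(N\lambda^2\ell^D)=cN/\lambda^3$. By Markov's inequality, there are at least $cN/\lambda^2$ isolated points, with probability at least $1-c/\log n$.

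Let $x_j$ be isolated. By (\ref{shape}), $y_jg(z_j)\ge1-c_+/\lambda\ge1/2$. Put $b=g(z_j)$ if $x_j$ is a support vector, and $b=0$ otherwise. By (\ref{svheight}), $|b|\le1$, and every other support vector with $z_i\in B(z_j,4\ell)$ satisfies $y_ig(z_i)\le1-c_-\lambda\le-1$. The hypothesis of Theorem~\ref{berntheo} therefore holds, and
$$
\ell\sup_{B(z_j,2\ell)}|\nabla g|\le c(M(z_j,\ell)+1).
$$
The $z_j$ belonging to isolated points are $4\ell$--separated. By (\ref{Msum}) and Lemma~\ref{upperlemma}, the sum of $M(z_j,\ell)$ over them is $\preceq N$. So $M(z_j,\ell)\preceq1$ for at least half of them. Around each of these, $|g|\ge1/4$ on a ball of radius $\ell'\le\ell$ with $\ell'\approx r$. These balls are disjoint, and $1\preceq(N/\lambda^2)r^D$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{shapetheo}]
The theorem is the combination of Lemmas~\ref{slopelemma}--\ref{lowerlemma}.
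\end{proof}

\begin{proof}[Proof of Theorem~\ref{maintheo}]
The assertion about the margin is in Lemma~\ref{slopelemma}. By (\ref{errl1}) and Theorem~\ref{shapetheo}, $\err(f)\approx\Delta=n^{-\beta}$.

Let $k$ be the number of support vectors. By (\ref{svheight}), a support vector with $z_i\in B$ satisfies $c_-S|t_i|\le1+\sup_B|g|$. Lemmas~\ref{boxlemma}(a) and \ref{upperlemma} give
$$
k\le c\sum_{B\in\B}\left(\frac nS\,\ell_B^D\big(1+\sup_B|g|\big)+\log^2n\right)\preceq N.
$$
For the converse, we use the compression argument of Littlestone and Warmuth \cite{littlestone}. Training on the support vectors alone returns $f$, and $f$ classifies the remaining points correctly. Consider a fixed set of $j\le n/2$ indices. The probability that the classifier trained on it has error greater than $\epsilon$, yet is correct on all the other points, is at most $e^{-n\epsilon/2}$. A union bound over these sets shows that, outside an event of probability $1/n$,
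$$
\err(f)\le c(k+1)(\log n)/n.
$$
Hence $N\preceq k$, and $k\approx n^{1-\beta}$.
\end{proof}

\end{document}
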